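# One Sample and Constant Capacities Suffice for Online Flow Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lavastida, Moseley, Ravi and Xu showed that near-optimal predictions for online flow allocation in an $n$-node DAG can be learned from $\tilde O(n^2/\epsilon^2)$ sample instances, provided that an optimal flow puts a large load on every node. We show that one sample instance is enough and that the load assumption is unnecessary. If all capacities are $\Omega(\epsilon^{-2}\log^3(1/\epsilon))$, a polynomial-time algorithm routes a $1-\epsilon$ fraction of the optimum in expectation, integrally and in any arrival order.

This threshold is independent of the size and depth of the graph, and it is optimal up to the logarithmic factor. The best earlier single-sample guarantee needs capacities that grow with $\log n$. We also strengthen both robustness guarantees of the original theorem.

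## 1 Introduction

Predictions can take an online algorithm past its worst-case limits, but they must be obtained from data and must survive changes in the input. Lavastida et al. [13] formalized these requirements as *learnability* and *instance robustness*. Their main theorem establishes both for the following problem.

**Online Flow Allocation Problem:** We are given a DAG with a set $V$ of $n$ nodes, capacities $C_v$, and a sink $t$ reachable from every node. Impressions arrive one at a time. The *type* of an impression is the nonempty subset of $V$ to which it has arcs. On each arrival we irrevocably send at most one unit of flow from the impression to $t$. We want to maximize the total flow subject to the capacities. Let $B=\min_v C_v$, and let $d$ be the largest number of nodes of $V$ on a path.

For independent impressions, there are two known ways to reach ratio $1-\epsilon$. In [13], the number of samples grows with the graph. In the single-sample algorithms for general resource allocation [9, 10], the capacities grow with the graph. We show that neither has to grow.

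### 1.1 Overview of Results

**Plans as Parameters:** We predict a *plan*, which consists of a forest with quotas and a set of reserved paths to the sink. An impression walks along the forest until it finds an unused reserved path.

**Theorem 1 (Flow Allocation, Informal).** *Online Flow Allocation admits parameters, computable in polynomial time, with the following properties.*

*(i) (Learnability) If $B=\Omega(\epsilon^{-2}\log^3(1/\epsilon))$, one sample from any product distribution yields an integral online algorithm that is $(1-\epsilon)$-approximate in expectation. Capacities $\Omega(\epsilon^{-2})$ are necessary even for a known distribution. (Theorems 2 and 3)*

*(ii) (Instance Robustness) Parameters computed for an instance $\hat I$ give value at least $(1-\epsilon)\mathrm{OPT}(I)-\|I-\hat I\|_1$ on every instance $I$. (Theorem 4)*

*(iii) (Worst-Case Robustness) With fractional routing, either guarantee can be combined with a competitive ratio of $\max\{1/(d+1),\ \Omega(\epsilon/\log(d+1))\}$. (Theorem 4)*

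By comparison, the theorem of [13] uses $\tilde O(n^2/\epsilon^2)$ samples and $n^{d+O(1)}$ time for fixed $\epsilon$. It routes fractionally, and it assumes that an optimal flow of the expected instance loads every node. Its robustness bounds are $(1-\epsilon)\mathrm{OPT}-2\|I-\hat I\|_1$ and $1/(d+1)$.

Our improvement has two costs. Plans have polynomial size, whereas [13] predicts one weight per node. For unequal capacities, our threshold exceeds the one in their proof by a factor $\log^2(1/\epsilon)$. We do not treat their load balancing results.

### 1.2 Related Work

**Algorithms with Predictions:** The node weights of [13] extend those of Agrawal, Zadimoghaddam and Mirrokni [1]. Cohen and Panigrahi [6, 7] develop learned weight vectors for a broad class of allocation problems.

**Allocation from Samples:** Ghuge, Singla and Wang [10] gave the first single-sample $(1-\epsilon)$-approximation for general resource allocation. Faw, Singla and Wang [9] reduced the required capacity to $O(\epsilon^{-2}\log(n/\epsilon))$, which is the strongest earlier single-sample bound we know for our problem. The $\log n$ is necessary for general resource allocation, even with known distributions [10].

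In random order, Kesselheim et al. [12] need capacity $O(\epsilon^{-2}\log(2d))$. Alon et al. [2] obtain size-independent guarantees for matroid unions with known distributions. There the algorithm commits only to accepting an element, while here it must also commit to a path.

**Other Related Work:** Letting arrivals fill slots created by a sample goes back to Azar, Kleinberg and Weinberg [4]. We re-solve on the observed data as in [12]. As in [9], we serve a request with a rule that is independent of its sampled twin. We also use the perturbation behind strongly feasible bases [8], a counting argument in the spirit of sample compression [14], the sampling argument of [11], and the exponential prices of [5]. The one nonclassical result we use without proof is a cut-counting bound of Anand, Lee, Li and Saranurak [3].

## 2 Learning from a Single Instance

An instance has $m$ impressions. The impression in *position* $i$ is drawn independently from an unknown distribution $\mathcal D_i$ over types. The learner sees one instance $S$, and the online algorithm runs on an independent instance $I$. The benchmark is $\mathrm{opt}=\mathbb E[\mathrm{OPT}(I)]$, where OPT is the fractional optimum.

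In [13], the position is the arrival time. We allow any order in which impressions reveal their positions, even an order chosen with knowledge of $S$, $I$ and our random bits. If $m\le B$, every impression can be routed along an arbitrary path. For learnability we therefore assume $m>B$, which gives $\mathrm{opt}\ge B$.

### 2.1 Putting the Results in Context

| Result | Samples | Capacity threshold, up to constants |
|---|---|---|
| [13], with the load assumption | $\tilde O(n^2/\epsilon^2)$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| [10] | 1 | $\epsilon^{-6}\log^4(nm/\epsilon)$ |
| [9] | 1 | $\epsilon^{-2}\log(n/\epsilon)$ |
| This paper | 1 | $\epsilon^{-2}\log^3(1/\epsilon)$ |
| This paper, equal capacities | 1 | $\epsilon^{-2}\log(1/\epsilon)$ |
| Lower bound | any number | $\epsilon^{-2}$ |

**Paper Organization:** Section 3 defines plans. Sections 4 and 5 state the learnability and robustness results. Appendix A develops the structural lemmas, Appendices B and C prove learnability, and Appendix D proves robustness.

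## 3 Matchings and Flows: Construction of Plans

We work in an auxiliary DAG $H$. Each $v\in V$ becomes a *capacity arc* $v^-\to v^+$, where $v^-$ inherits the incoming arcs of $v$ and $v^+$ the outgoing ones. Each type has a *source* node, with an arc to $v^-$ for every $v$ in the type. All these arcs are *ordinary*. Every node except $t$ also has a *reject arc* to a new terminal $\bot$. Only capacity arcs have finite capacity.

We view instances as vectors on the sources. For a vector $\mu$ on nodes, $\mu(Z)$ is its sum over $Z$ and $|\mu|$ is its total.

**Plans:** A *forest* chooses at most one outgoing arc at each node. Nodes with no chosen arc are *roots*. A *plan* consists of a forest, an integer quota on each forest arc, and a multiset of *reserved paths* ending at $t$. The trivial path at $t$ is allowed.

An arriving impression starts at its source and repeats the following rule.

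1. If an unused reserved path starts at the current node, take it.
2. Otherwise, if the node has a forest arc with remaining quota, use one unit of quota and move along the arc.
3. Otherwise, stop. The impression is rejected and sends no flow. Its quota is not refunded.

**Gathering:** Given a forest, an instance $S$ and an integer $k$, put one token at the source of each impression. Visit the nodes in topological order. A root keeps all its tokens. Any other node forwards $k$ tokens along its forest arc, or all of them if it has fewer, and keeps the rest. A fixed rule decides which tokens are forwarded.

Let $p_a$ be the number of tokens forwarded on arc $a$, and let $g_u$ be the number kept at $u\ne\bot$. A plan is *gathered from $S$* if its quotas are $p_a+k$ and at most $g_u$ reserved paths start at each $u$. Its walks put a load of at most $2k$ on any node.

**Technical Overview:** The shortfall of a gathered plan is witnessed by a single node set, and every forest arc on the boundary of that set reduces the shortfall by $k$. This avoids a union bound over the nodes of a path. We read the forest off a minimum-cost flow. When capacities are multiples of $q$, the same flow structure is produced by an instance with only $O(\mathrm{OPT}/q+1)$ distinct types, however large the graph is.

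## 4 Matchings and Flows: Learnability of Plans

**Theorem 2.** *There is an absolute constant $A$ such that the following holds for all $\epsilon\in(0,1/2)$. In each case below, a polynomial-time learner turns one sample into an integral online algorithm of expected value at least $(1-\epsilon)\mathrm{opt}$.*

*(a) $B\ge A\epsilon^{-2}\log^3(1/\epsilon)$.*

*(b) $B\ge A\epsilon^{-3}\log(1/\epsilon)$, or all capacities are equal and $B\ge A\epsilon^{-2}\log(1/\epsilon)$. Here the learner is deterministic, it outputs one plan, and positions are not used.*

*With $O(\log(2/\delta))$ samples, the learned parameters have expected value at least $(1-\epsilon)\mathrm{opt}$ with probability at least $1-\delta$.*

**Theorem 3.** *For every integer $B\ge1$, there is a known product distribution on a graph with capacities $B$ on which every online algorithm has ratio $1-\Omega(1/\sqrt B)$.*

**Technical Overview:** Part (b) is a union bound over the possible forests. It needs $q\approx\epsilon^{-2}$, and rounding unequal capacities to multiples of $q$ loses a $q/B$ fraction.

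For part (a) we can afford only $q\approx\epsilon^{-1}$. At this scale the sample predicts the flow leaving a cut only up to a constant factor. We therefore work in $O(\log(1/\epsilon))$ rounds, each of which gathers an eighth of the remaining impressions. Even with the constant-factor error, a round uses up at most about half the slack of any cut.

## 5 Matchings and Flows: Robustness

**Theorem 4.** *Let $\epsilon\in(0,1/2)$ and $B\ge1$. From any instance $\hat I$ one can compute parameters with which an online algorithm sends, on every instance $I$, a fractional flow of value at least*
$$\max\Big\{(1-\epsilon)\mathrm{OPT}(I)-\|I-\hat I\|_1,\ \ \frac{\mathrm{OPT}(I)}{d+1},\ \ \frac{\epsilon\,\mathrm{OPT}(I)}{2+4\ln(d+1)}\Big\}.$$
*With fractional routing, the last two bounds can also be added to Theorem 2, for all instances of length $m$. With integral routing, the bound $(1-\epsilon)\mathrm{OPT}(I)/(d+1)$ can be added.*

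The first bound holds because the value of a plan is a matroid rank function. For the others, we let rejected impressions take over reserved paths, and we mix in a small amount of a worst-case algorithm.

## A Plans and Optimal Trees

Throughout, $\Lambda=\ln(1/\epsilon)$ and $k=\lceil 8\Lambda/\epsilon\rceil$. We take $\epsilon$ below a small absolute constant and prove losses of $O(\epsilon)$. Rescaling $\epsilon$ then gives the theorems. We repeatedly use the following two inequalities, where $\lambda>0$:
$$\mathbb E\max_i X_i\le \lambda^{-1}\ln\sum_i\mathbb E\,e^{\lambda X_i},\tag{1}$$
$$\binom{N}{\le s}\le \epsilon^{-4s}(1+\epsilon^4)^N\le \exp(4s\Lambda+\epsilon^4N).\tag{2}$$

### A.1 The Value of a Plan

Let $g^*_u$ be the number of reserved paths starting at $u$. Let $\partial Z$ be the number of forest arcs with exactly one end in $Z$.

**Lemma 5.** *The number $\mathrm{Val}(I)$ of impressions that a plan routes is independent of their order, and it is a matroid rank function. If the plan is gathered from $S$, then some node set $Z$ satisfies*
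$$(1-\epsilon)|g^*|-\mathrm{Val}(I)\le(1-\epsilon)S(Z)-I(Z)-\tfrac k2\,\partial Z.$$

*Proof.* Define $Z$ at the end of the run, working back from the roots. A node is in $Z$ if it has an unused reserved path, or if its forest arc has remaining quota and leads into $Z$.

Every impression that started in $Z$ or entered $Z$ took a path starting in $Z$. All forest arcs entering $Z$ have exhausted their quotas, and all paths starting outside $Z$ are used. Hence
$$\mathrm{Val}(I)=|g^*|-g^*(Z)+I(Z)+(\text{total quota entering }Z).$$
The right side is an upper bound for every offline assignment of impressions to reserved paths that follows the forest within its quotas. So Val is a maximum flow value, which is the rank function of a gammoid.

Now suppose the plan is gathered. Say $j_{\rm in}$ forest arcs enter $Z$, carrying $p_{\rm in}$ tokens in total, and $j_{\rm out}$ leave it. The tail of a leaving arc has a reserved path, so it kept a token and forwarded exactly $k$. Therefore $g(Z)=S(Z)+p_{\rm in}-kj_{\rm out}$. The quota entering $Z$ is $p_{\rm in}+kj_{\rm in}$. Substituting $g^*(Z)\le\epsilon|g^*|+(1-\epsilon)g(Z)$ proves the inequality. ∎

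**Lemma 6.** *Fix a collection of pairs of impressions on at most $N$ distinct sources, where either member of a pair may be absent. Independent fair coins send one member of each pair to $S$ and the other to $I$. For any fixed family of at most $e^D$ forests, each with at most $\rho$ roots,*
$$\mathbb E\max_{\text{forest},\,Z}\big[(1-\epsilon)S(Z)-I(Z)-\tfrac k2\,\partial Z\big]\le\frac{D+\rho+2\epsilon^4N}{\epsilon}.$$

*Proof.* For fixed $Z$ we have $\mathbb E\exp(\epsilon[(1-\epsilon)S(Z)-I(Z)])\le1$. Indeed, a pair with exactly one member in $Z$ contributes the factor $e^{-\epsilon^2/2}\cosh(\epsilon-\epsilon^2/2)\le1$, and every other pair contributes at most 1.

Fix a forest. For each arc, consider those of the $N$ sources whose path to the root uses the arc. These sets form a laminar family, which has at most $2N$ distinct nonempty members.

Whether a source is in $Z$ is determined by whether its root is in $Z$ and by the parity of the number of boundary arcs on its path. So the intersection of $Z$ with the $N$ sources is specified by a set of roots and $j\le\partial Z$ members of the laminar family. Now apply (1) with $\lambda=\epsilon$, using
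$$e^D2^\rho\sum_j\binom{2N}{j}e^{-\epsilon kj/2}\le e^{D+\rho}(1+\epsilon^4)^{2N}.\qquad∎$$

### A.2 Optimal Trees

Let $q$ be an even integer, and let the capacity arcs have capacities $c_v$ that are positive multiples of $q$. For a supply $\mu\ge0$ on the nodes of $H$, let $\mathrm{OPT}_c(\mu)$ be the most that can be delivered to $t$.

Number the arcs in a fixed order: the ordinary arcs first, then the reject arcs in topological order of their tails. Arc number $j$ has cost $2^j$. The signed cost of an undirected cycle is then nonzero, and its sign is decided by the last arc. For the minimum-cost flow problem we merge $t$ and $\bot$ into one root.

Let $\mu$ be integral. Add $\eta=1/|V(H)|$ to the supply of every nonroot node, and take the unique minimum-cost flow that sends all supply to the root. The arcs whose flow is strictly between their bounds form a spanning tree. They contain no cycle, by optimality. They span, because a component without the root would have fractional supply and integral boundary flow.

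The *basis* is this tree together with the set of saturated arcs. We use the following terms.

- An arc is *active* if its flow is positive, and *thick* if its flow exceeds $q/2$. Every nonterminal node has an active outgoing arc.
- A *fork* is a node with at least two active outgoing arcs. It is *thin* if none of them is thick.
- The *configuration* of $\mu$ is its basis together with its set of thick ordinary arcs.

Let $b_u$ be the total of $\mu$ over the subtree of $u$. The flow on the arc joining $u$ to its parent is $\pm(b_u+\eta_u)$ plus a multiple of $q$ determined by the basis. Here $0<\eta_u<1$, and the sign is positive when the arc points to the parent. The reduced-cost conditions for optimality do not involve the supply. This gives three facts.

**(F1)** Any integral supply with the same values $\lfloor 2b_u/q\rfloor$ on this tree has the same configuration.

**(F2)** Letting $\eta\to0$ gives an integral minimum-cost flow $f$ for $\mu$, supported on active arcs. It is at least $q/2$ on thick arcs, and it is positive on some arc out of each fork. It delivers $\mathrm{OPT}_c(\mu)$ to $t$, since each reject arc costs more than all ordinary arcs together. It rejects at most $\mu_u$ at $u$, since rejecting earlier on a path is cheaper.

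**(F3)** An active reject arc joins its tail to the root in the tree. Changing the supply of that tail changes only the flow on that arc, as long as this flow stays nonnegative. So subtracting the rejected amounts from $\mu$ gives a supply $\mu^0$ with the same configuration and $|\mu^0|=\mathrm{OPT}_c(\mu)$.

Although $H$ has exponentially many sources, these objects can be used in polynomial time. A source without supply is a leaf of the tree, and deleting it leaves the rest of the configuration unchanged. Also, only the order of the costs matters. The active arc of a new source is therefore found by one minimum-cost flow computation, with the other unsupplied sources deleted and the arcs renumbered.

**Lemma 7.**

*(a) If $\mathrm{OPT}_c(\mu)\le M$, there are at most $M/q$ thin forks, and they have at most $4M/q$ active outgoing arcs in total.*

*(b) Fix $N$ sources and an integral supply $g$ on non-source nodes. Let $z$ range over the integral supplies on these sources with $\mathrm{OPT}_c(g+z)\le M$. The number of distinct configurations of $g+z$ is at most*
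$$\exp O\big((M/q+1)\Lambda+\epsilon^4(N+M)\big).$$

*Proof.* For a modulus $h$, define the *residue* $r_u=b_u\bmod h$ and the *carry*
$$\kappa_u=\lfloor b_u/h\rfloor-\sum_{w\text{ child of }u}\lfloor b_w/h\rfloor.$$
Carries are nonnegative and sum to at most $|\mu|/h$. They satisfy
$$\mu_u+\sum_{w\text{ child of }u}r_w=r_u+h\kappa_u.\tag{3}$$

(a) Replace $\mu$ by $\mu^0$, which keeps thin forks thin, and take $h=q$. Saturated arcs are thick, so the active arcs out of a thin fork $u$ are tree arcs. Such an arc to a child $w$ forces $r_w\ge q/2$. Such an arc to the parent forces $r_u<q/2$.

There are at least two of these arcs, so (3) gives $\kappa_u\ge1$. By (3) again, at most $2\kappa_u+1$ of them lead to children, so there are at most $4\kappa_u$ in all. Summing over $u$ proves (a).

(b) Take $h=q/2$, and split $(g+z)^0=g^0+z^0$ into its non-source and source parts. Consider the integral supplies $z'$ on the $N$ sources with $|z'|=|z^0|$ for which $g^0+z'$ has the same values $\lfloor b_u/h\rfloor$ as $g^0+z^0$. Choose one of minimum support. By (F1) and (F3), $g+z'$ has the configuration of $g+z$. We bound the support of $z'$, using the residues and carries of $g^0+z'$.

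Call a node *marked* if it is the root or has positive carry. For an unmarked $x$ in the support, let $\mathrm{top}(x)$ be the last node before the first marked node on the path from $x$ to the root. By (3), the residues from $x$ up to $\mathrm{top}(x)$ are nondecreasing and at least $z'_x$.

Suppose two such nodes $x\ne y$ have the same top, or have tops that are siblings whose residues sum to less than $h$. Move all of $z'_x$ to $y$. Subtree sums change only on the two paths strictly below the lowest common ancestor of $x$ and $y$.

- On the path from $x$, every residue is at least $z'_x$, so no floor drops.
- On the path from $y$, we have $r_u+z'_x<h$, so no floor rises. If the tops agree, this follows from (3) at the unmarked common ancestor. Otherwise it follows from the assumption on the two residues.

This contradicts minimality.

So the tops are distinct, and among the children of a marked node $u$ at most one top has residue below $h/2$. By (3), at most $2\kappa_u+1$ children have residue at least $h/2$. Counting $u$ itself, it accounts for at most $2\kappa_u+3$ points of the support. The support therefore has size at most $s=5M/h+3$.

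The vector $z'$ is determined by its support and its set of partial sums. There are at most $\binom N{\le s}\binom{\lfloor M\rfloor}{\le s}$ choices, and (2) completes the proof. ∎

### A.3 Reducing the Number of Sources

The next lemma handles instances with $m$ much larger than the optimum. It holds for any integral capacities $c$.

Order the sources. Let $S^*\subseteq S$ be the maximum routable set found by scanning $S$ greedily in this order. Let $J$ contain each position independently with probability $\epsilon$, and let $S_J$ be the part of $S$ at these positions. Call a source $x$ *live* if adding one impression at $x$ to the impressions of $S_J$ at earlier sources increases $\mathrm{OPT}_c$.

**Lemma 8.** *Every source used by $S^*$ is live. In expectation over $J$, at most $\mathrm{OPT}_c(S)/\epsilon$ live sources occur in $S$.*

*Proof.* The routable sets form a matroid. A source that is not live is spanned by earlier impressions of $S$, so the greedy scan skips it.

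For the second claim, reveal $J$ in the order of the sources. Each live source occurring in $S$ raises the rank of the revealed part of $S_J$ with probability at least $\epsilon$. That rank never exceeds $\mathrm{OPT}_c(S)$. ∎

## B Learnability with One Plan

*Proof of Theorem 2(b).* Let $q=2k\lceil1/\epsilon\rceil$, and let $c_v$ be the largest multiple of $q$ that is at most $C_v-2k$. If all capacities are equal, instead let $q=c_v$ be the largest even integer that is at most $B-2k$. In both cases $q\ge2k/\epsilon$ and $c_v\ge(1-O(\epsilon))C_v$.

**The plan.** Compute $S^*$, its configuration, and its flow $f$. Nothing is rejected, so no reject arc is thick. Thin forks become roots of the forest. Every other fork chooses its first thick arc, and every remaining nonterminal node chooses its unique active arc. The forest depends only on the configuration.

Gather $S^*$ along this forest. Then $p_a\le f_a$ on every arc. On thick arcs this holds because $k\le q/2$, and on unique active arcs it follows by induction in topological order. So $f-p$ is an integral flow that takes all kept tokens to $t$. Reserve its paths. The plan respects the capacities $C_v$, and
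$$\mathrm{Val}(S)=|g^*|=\mathrm{OPT}_c(S).\tag{4}$$

**The analysis.** Draw $J$ as in Lemma 8, for the analysis only. Condition on $J$, on $S_J$, and on the unordered pair formed by the impressions of $S$ and $I$ at each position outside $J$. The orientations of these pairs are independent fair coins.

Let $N$ be the number of live sources among all these impressions, and let $M$ be the value of $\mathrm{OPT}_c$ on all of them. Given $J$ and $S_J$, the instances $S$ and $I$ are identically distributed outside $J$. Hence $\mathbb EN\le2\,\mathrm{opt}/\epsilon$ by Lemma 8. Also $\mathbb EM\le2\,\mathrm{opt}$.

By Lemmas 7 and 8, our forest lies in a family that does not depend on the coins and has the size given in Lemma 7(b). Each of its forests has at most $2+M/q$ roots.

Let $\tilde S$ and $\tilde I$ be the impressions of $S$ and $I$ at live sources and at positions outside $J$. For every $Z$ we have $S^*(Z)\le\tilde S(Z)+|S^*\cap S_J|$ and $I(Z)\ge\tilde I(Z)$. Moreover $\mathbb E|S^*\cap S_J|\le\epsilon\,\mathrm{opt}$. Lemmas 5 and 6 now give
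$$\mathbb E\big[(1-\epsilon)|g^*|-\mathrm{Val}(I)\big]\le\epsilon\,\mathrm{opt}+O\Big(\mathbb E\Big[\frac{M\Lambda}{q\epsilon}+\frac\Lambda\epsilon+\epsilon^3(N+M)\Big]\Big).$$
The right side is $O(\epsilon)\,\mathrm{opt}$, because $q\ge\Lambda/\epsilon^2$ and $\mathrm{opt}\ge B\ge\Lambda/\epsilon^2$. Together with (4), this proves the claim. ∎

## C Learnability for General Capacities

In this appendix $H$ has one source for each pair (position, type), and sources are ordered by position. Appendix A applies unchanged. Let $L=\lceil16\Lambda\rceil$ and $q=8kL$. Let $c_v$ be the largest multiple of $q$ with $2c_v+4kL\le C_v$. Under the hypothesis of Theorem 2(a), we have $2c_v\ge(1-O(\epsilon))C_v$ and $c_v\ge B/4$.

### C.1 The Learning Algorithm

1. Draw $J$, and define live sources as in Lemma 8 with capacities $2c$. Both in the sample and online, discard each impression whose position is in $J$ or whose source is not live. Let $W$ be what remains of the sample.

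2. Independently give each position a uniform *side* in $\{1,2\}$ and a *round*, equal to $j\ge1$ with probability $\frac18(\frac78)^{j-1}$. Discard positions whose round exceeds $L$.

3. Treat each side separately. Let $S_j$ be the part of $W$ in round $j$ on this side, and let $P_j$ be the part in round $j$ on the other side. Start with $\Gamma_1=0$. For $j=1,\dots,L$, do the following.
   - Compute the basis and the flow $f$ for the supply $\mu_j=\Gamma_j+8P_j$.
   - Build a forest. Each thin fork independently chooses an outgoing arc with probability proportional to $f$. Every other fork chooses its first thick arc. Every remaining nonterminal node chooses its unique active arc.
   - Gather $S_j$ along the forest. Let $g_j$ be the vector of kept tokens, and put $\Gamma_{j+1}=\Gamma_j+g_j$.

4. For each side, take an integral maximum flow for $\Gamma_{L+1}$ with capacities $c$, and reserve its paths. Distribute the paths starting at $u$ among the rounds, giving at most $g_j(u)$ to round $j$.

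This produces $2L$ gathered plans. An online impression uses the plan of its side and round. The load on $v$ is at most $2c_v+2L\cdot2k\le C_v$. A source holds at most one token and forwards it, so $\Gamma_j$ is supported on non-source nodes.

### C.2 Gathering Preserves the Optimum

Fix $W$ and a side. Put
$$M=\mathrm{OPT}_{2c}(W),\qquad D=(M/q+1)\Lambda+\epsilon^4|W|,\qquad D_0=(M/B+1)\Lambda+\epsilon^4|W|.$$
Note that $M\le|W|$ and $D_0\le D$.

For $K\subseteq V$, let $R_K$ be the set of nodes that can reach $t$ after the nodes $v^-$ with $v\in K$ are deleted. The only arcs entering $R_K$ are capacity arcs of nodes in $K$. By the max-flow min-cut theorem,
$$\mathrm{OPT}_c(\mu)=\min_K\,[c(K)+\mu(R_K)].$$

Let $w_j=\frac12(\frac78)^{j-1}W$, so that $\mathbb ES_j=\mathbb EP_j=w_j/8$. Define
$$\Phi_j=\mathrm{OPT}_c(\mu_j),\qquad \Psi_j=\mathrm{OPT}_c(\Gamma_j+w_j).$$

Both values are at most $9M$. To see this, choose $K$ with $M=2c(K)+W(R_K)$. In each round at most $k|K|$ tokens enter $R_K$. Since $kL\le c_v$, this gives $\Gamma_j(R_K)\le W(R_K)+c(K)$. Hence $c(K)+\Gamma_j(R_K)+8W(R_K)\le9M$.

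It follows that the cuts attaining $\Phi_j$ and $\Psi_j$ have at most $36M/B$ nodes. Call cuts of at most this size *small*. We count them with the following result, applied to the reverse of $H$.

**Fact** (Anand et al. [3], Theorem 1.1 and its consequence for reachable sets in Sections 1.5 and 3). *Fix a vertex $t$ and $N$ terminals in a digraph. Over all deletions of at most $r$ vertices, the set of terminals reachable from $t$ takes $O\big(4^r\binom{N}{\le 2r}\big)$ different values.*

Together with (2), the Fact shows that for any fixed set $X$ of $O(|W|)$ nodes,
$$\#\{R_K\cap X: K\text{ small}\}\le\exp O(D_0).\tag{5}$$

**Lemma 9.** *Let $\sigma(K)=c(K)+\mu_j(R_K)-\Phi_j$ be the slack of $K$ in round $j$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta=O(D+kD_0)$ such that every small $K$ satisfies*
$$g_j(R_K)\ge S_j(R_K)-\tfrac12\sigma(K)-\zeta.$$

*Proof.* Condition on the rounds of all positions, on the sides of positions in earlier rounds, and on the earlier forests. Then $\Gamma_j$ and $W_j=S_j\cup P_j$ are fixed, and independent fair coins split $W_j$ into $S_j$ and $P_j$.

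**Legs.** Fix a configuration. The *initial leg* of a node follows unique active arcs from that node until it reaches a fork or a terminal. It may be trivial. The *leg* of an active arc out of a fork is that arc followed by the initial leg of its head.

A leg is *bad* for $K$ if it starts in $R_K$ and contains a node outside $R_K$. Equivalently, it starts in $R_K$ and either ends outside $R_K$ or uses the capacity arc of a node in $K$.

Among any $O(|W|)$ fixed legs, the small cuts produce only $\exp O(D_0)$ different sets of bad legs. Indeed, (5) counts the possibilities for the endpoints. Two legs that share an arc agree from there on, so the sets of legs through individual arcs form a laminar family. Inequality (2) then counts the unions of at most $|K|$ of its members.

**A constant-factor estimate.** By Lemma 7(b), $\mu_j$ has $\exp O(D)$ possible configurations. For each of them, put the following subsets of $W_j$ into a family $\mathcal Q$:

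- for each small $K$, the sources whose initial legs are bad for $K$;
- for each set of at most $9M/q$ nodes, the sources whose initial legs end in that set.

The family does not depend on the coins. These initial legs have at most $|W|$ ends, so $\ln|\mathcal Q|=O(D)$. Since $e^{1/3}+e^{-2/3}<2$, inequality (1) with $\lambda=1/3$ shows that
$$\zeta_1=\max_{Q\in\mathcal Q}\,[S_j(Q)-2P_j(Q)]\quad\text{satisfies}\quad\mathbb E\zeta_1=O(D).$$
Also $\zeta_1\ge0$, because $\emptyset\in\mathcal Q$.

**Lost tokens.** Now fix the coins and a small $K$. The flow $f$ is the sum of the initial legs, weighted by $\mu_j$, and the legs of the arcs $a$ out of forks, weighted by $f_a$. By conservation, the flow leaving $R_K$ is at most $\sigma(K)$. So the bad legs have total weight at most $\sigma(K)$. Let $\sigma_1$, $\sigma_2$ and $\sigma_3$ be the weights of the bad initial legs, the bad legs from non-thin forks, and the bad legs from thin forks.

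A token that starts in $R_K$ and ends outside it must enter a bad leg. We bound the three kinds of legs in turn.

The initial leg of a source in $P_j$ has weight 8. So at most $\sigma_1/4+\zeta_1$ tokens have a bad initial leg.

A leg chosen at a non-thin fork has weight at least $q/2\ge4k$, and at most $k$ tokens enter it. So at most $\sigma_2/4$ tokens enter bad legs of this kind.

It remains to bound the number $Y$ of tokens that enter a bad leg from a thin fork. Start a walk at a thin fork $u$, choosing legs in proportion to $f$. Let $\theta(u)$ be the probability that it takes a bad leg before it arrives at a terminal or a non-thin fork. Let $\nu_u$ be the total weight of the initial legs and the legs from non-thin forks that end at $u$. Injecting the amounts $\nu_u$ into this walk reproduces the weights of all legs from thin forks. Hence $\sum_u\nu_u\theta(u)\le\sigma_3$.

Let $\iota_u$ be the number of tokens whose initial leg ends at $u$, plus $k$ for each chosen leg from a non-thin fork that ends at $u$. There are at most $9M/q$ thin forks. So the two comparisons above, applied to the second kind of set in $\mathcal Q$, give $\sum_u(\iota_u-\nu_u/4)^+\le\zeta_1$. Therefore
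$$\sum_u\iota_u\theta(u)\le\sigma_3/4+\zeta_1.\tag{6}$$

**Concentration at thin forks.** Reveal the choices at the thin forks in topological order. Mark a token when it first enters a bad leg from a thin fork. Let $\chi(u)=\ln(1+(e-1)\theta(u))$, which is at most $2\theta(u)$. Let $n_u$ be $\iota_u$ plus the number of unmarked tokens sent so far toward $u$ on non-bad legs from thin forks. Consider the potential
$$\Pi=\#\{\text{marked tokens}\}+\sum_{u\text{ unrevealed}}n_u\chi(u).$$

When $u$ is next to be revealed, the number $\ell$ of unmarked tokens that it forwards is already determined, and $\ell\le\min(k,n_u)$. The term $n_u\chi(u)$ is then replaced by $\ell\chi'$. Here $\chi'=1$ if the chosen leg is bad, $\chi'=\chi(u')$ if it is not bad and ends at a thin fork $u'$, and $\chi'=0$ otherwise.

The definition of $\theta$ gives $\mathbb Ee^{\chi'}=e^{\chi(u)}$. Since $\ell\le k$, Jensen's inequality gives $\mathbb Ee^{\ell\chi'/k}\le e^{\ell\chi(u)/k}$. So $e^{\Pi/k}$ is a supermartingale. The final value of $\Pi$ is $Y$, and hence
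$$\mathbb E\exp\Big(\tfrac1k\Big[Y-2\sum_u\iota_u\theta(u)\Big]\Big)\le1.$$

Both $Y$ and $\theta$ depend on $K$ only through the set of bad legs from thin forks. By Lemma 7(a), there are $O(|W|)$ legs from thin forks, so this set takes $\exp O(D_0)$ values. By (1), there is $\zeta_2\ge0$ with $\mathbb E\zeta_2=O(kD_0)$ such that $Y\le2\sum_u\iota_u\theta(u)+\zeta_2$ for all small $K$.

With (6), the total number of lost tokens is at most $\sigma_1/4+\sigma_2/4+\sigma_3/2+3\zeta_1+\zeta_2$. Take $\zeta=3\zeta_1+\zeta_2$. ∎

**Lemma 10.** $\ \mathbb E\,\mathrm{OPT}_c(\Gamma_{L+1})\ge M/2-O(\epsilon M+\epsilon B+\epsilon^2|W|)$.

*Proof.* Let $\lambda=\epsilon/L$. A binomial variable $X$ satisfies $\mathbb E\exp(\pm\lambda(X-\mathbb EX)-\lambda^2\mathbb EX)\le1$. By (1) and (5), in each round there is $\xi\ge0$ with $\mathbb E\xi=O(D_0/\lambda)$ such that
$$|X(R_K)-w_j(R_K)/8|\le\lambda w_j(R_K)/8+\xi$$
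for both $X\in\{S_j,P_j\}$ and all small $K$.

Write $\psi(K)=c(K)+(\Gamma_j+w_j)(R_K)$, which is at least $\Psi_j$. For small $K$, the value $c(K)+\mu_j(R_K)$ differs from $\psi(K)$ by at most $\lambda\psi(K)+8\xi$. Thus $\Phi_j\ge(1-\lambda)\Psi_j-8\xi$, and
$$\sigma(K)\le\psi(K)-\Psi_j+2\lambda\psi(K)+16\xi.$$

Let $K$ attain $\Psi_{j+1}$. Since $w_{j+1}=w_j-w_j/8$, Lemma 9 gives
$$\begin{aligned}\Psi_{j+1}&=\psi(K)+g_j(R_K)-w_j(R_K)/8\\&\ge(1-\lambda)\psi(K)-\xi-\tfrac12\sigma(K)-\zeta\\&\ge(\tfrac12-2\lambda)\psi(K)+\tfrac12\Psi_j-9\xi-\zeta\\&\ge(1-2\lambda)\Psi_j-9\xi-\zeta.\end{aligned}$$

We have $\Psi_1=M/2$. Also $\mathrm{OPT}_c(\Gamma_{L+1})\ge\Psi_{L+1}-|w_{L+1}|$, and $|w_{L+1}|\le\epsilon^2|W|$. Over $L$ rounds, the factors $1-2\lambda$ lose at most $\epsilon M$. The additive terms lose $O(\Lambda D+\Lambda^2D_0/\epsilon)$ in expectation. This is $O(\epsilon M+\epsilon B+\epsilon^2|W|)$, because $q\ge\Lambda^2/\epsilon$ and $B\ge\Lambda^3/\epsilon^2$. ∎

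### C.3 Completing the Proofs

*Proof of Theorem 2(a).* By Lemma 8, $\mathbb E|W|\le\mathrm{opt}/\epsilon$. The set $W$ contains $S^*\setminus S_J$, so $(1-O(\epsilon))\mathrm{opt}\le\mathbb EM\le\mathrm{opt}$. Apply Lemma 10 to both sides and use $B\le\mathrm{opt}$. The expected number of reserved paths is then at least $(1-O(\epsilon))\mathrm{opt}$.

Fix one of the $2L$ plans, belonging to round $j$. Its forest is determined by $P_1,\dots,P_j$, by $S_1,\dots,S_{j-1}$, and by independent random choices. It does not depend on the impressions at the plan's own positions.

Condition on $J$, $S_J$, the sides and rounds, this forest, and the unordered pairs at the plan's positions. The orientations of the pairs are still independent fair coins. Lemma 5 holds for any allowed choice of reserved paths. So we may apply Lemma 6 with one forest and two roots, treating discarded impressions as absent. The number $N$ of sources involved satisfies $\mathbb EN\le2\,\mathrm{opt}/\epsilon$. We obtain
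$$\mathbb E\big[(1-\epsilon)|g^*|-\mathrm{Val}\big]\le2/\epsilon+4\epsilon^2\,\mathrm{opt}.$$
Summed over the $2L$ plans, this is $O(\epsilon)\,\mathrm{opt}$. ∎

*Proof of the confidence statement in Theorem 2.* Learn $\lceil\log_2(2/\delta)\rceil$ candidates from independent samples. No candidate has expected value above opt. By Markov's inequality, with probability at least $1-\delta/2$ one of them has expected value at least $(1-O(\epsilon))\mathrm{opt}$.

The value of a candidate is a matroid rank function of independent impressions. Deleting an impression lowers it by at most one, and the number of impressions whose deletion lowers it is at most the rank. By the Efron–Stein inequality, its variance is at most $\mathrm{opt}\le(\epsilon\,\mathrm{opt})^2$.

Hence, with probability at least $1-\delta/2$, the medians over $O(\log(2/\delta))$ further samples estimate all candidates to within $2\epsilon\,\mathrm{opt}$. Output the candidate with the largest median. ∎

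*Proof of Theorem 3.* We use the standard example of two nodes $u,v$ of capacity $B$, both adjacent to $t$. The first $B$ impressions have type $\{u,v\}$. Each of the next $B$ has type $\{u\}$ or $\{v\}$ according to a fair coin. The optimum is always $2B$.

Suppose the algorithm sends $x$ units through $u$ in the first half, and $X$ later impressions have type $\{u\}$. Its value is at most $2B-|x+X-B|$. The binomial variable $X$ is independent of $x$, so the expected loss is $\Omega(\sqrt B)$. ∎

## D Robustness of Plans

*Proof of Theorem 4.* If the capacities are too small for Appendix B, split every impression into $\mathrm{poly}(1/\epsilon)$ equal pieces and measure capacities in pieces.

**Instance robustness.** Build the plan of Appendix B from $\hat I$, with the accuracy chosen so that $c_v\ge(1-\epsilon/12)C_v$. Both Val and $\mathrm{OPT}_c$ are rank functions. So (4) gives
$$\mathrm{Val}(I)\ge\mathrm{OPT}_c(\hat I)-|(\hat I-I)^+|\ge\mathrm{OPT}_c(I)-\|I-\hat I\|_1.$$

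**An integral fallback.** This step applies both to the plan above and to the plans of Theorem 2. Let $\bar c$ be the capacity set aside for reserved paths, which is $c$ or $2c$. We may assume $\bar c_v\ge(1-\epsilon/12)C_v$. In this step, the *load* of a capacity arc counts all its uses except forest walks. The arc is *full* if its load is $\bar c_v$.

Simulate the plans. If the simulation gives an impression a reserved path that is not yet *spent*, route the impression as simulated and mark the path spent.

Otherwise, look for a path to $t$ with no full arc, and reject the impression if there is none. Follow this path until it first meets a capacity arc that lies on an unspent reserved path. If that happens, continue along the reserved path and mark it spent.

On each capacity arc, the load plus the number of unspent reservations stays at most $\bar c_v$, so the routing is feasible. Every path used in the simulation ends up spent, and each routed impression spends at most one path. Hence the value $\mathrm{ALG}_1$ is at least the simulated value.

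Let $K$ be the set of nodes whose arcs are full at the end. No rejected impression has its source in $R_K$. Therefore
$$\mathrm{OPT}_{\bar c}(I)\le\bar c(K)+I(R_K)\le(d+1)\mathrm{ALG}_1.$$
This proves the integral bound.

**A fractional worst-case algorithm.** Following [5], give a node with load $\ell_v$ the price $y_v(\ell_v)=((d+1)^{\ell_v/C_v}-1)/d$. Each impression chooses a flow of value $x\le1$ that maximizes $x-\sum_v\int_0^{\ell_v}y_v$ at the new loads.

Let $\pi$ be the price of its cheapest path at these loads. By the optimality conditions, all paths it uses have price $\pi$. Moreover, $\pi\le1$ if $x>0$, and $\pi\ge1$ if $x<1$. In particular every $y_v\le1$, so the capacities are respected.

Give the impression the dual value $(1-\pi)^+=x(1-\pi)$. Prices never fall, so these values and the final prices are feasible for the dual of the path-packing linear program. By convexity, this arrival raises $\sum_vC_vy_v$ by at most $x(1+\pi)\ln(d+1)$. So the value $\mathrm{ALG}_2$ is at least $\mathrm{OPT}(I)/\beta$, where
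$$\beta=\max\{1+\ln(d+1),\ 2\ln(d+1)\}\le\tfrac67(d+1).$$

**Combining the two.** Send $1-\epsilon/2$ times the flow of the first algorithm, plus $\epsilon/2$ times the flow of the second. The first part alone gives $(1-\epsilon)\mathrm{OPT}(I)-\|I-\hat I\|_1$. For learned plans, it retains the guarantee of Theorem 2 after $\epsilon$ is rescaled. The second part alone gives $\epsilon\,\mathrm{OPT}(I)/(2+4\ln(d+1))$. Together they give at least
$$\Big[\Big(1-\frac\epsilon2\Big)\Big(1-\frac\epsilon{12}\Big)+\frac{7\epsilon}{12}\Big]\frac{\mathrm{OPT}(I)}{d+1}\ge\frac{\mathrm{OPT}(I)}{d+1}.\qquad∎$$
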